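# THE NUMBER OF MEASUREMENTS REQUIRED BY TRUNCATED $l_{1-2}$ MODELS FOR SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the least number of linear measurements for which every $s$-sparse vector in $\mathbb R^n$, $n\ge 2s$, is the unique global solution of truncated $l_{1-2}$ minimization. At the critical truncation level $t=s-1$ this number is known to be $2s$. For every lower level we show that it has order $s\Lambda$, where $\Lambda=\log(en/k)/\log(es/k)$ and $k=s-1-t$. The lower bound holds for every sensing matrix, even if the level may be tuned to the signal within $\{0,\dots,t\}$. When $s/k\to\infty$, every matrix needs $(1-o(1))s\Lambda$ rows, and a Gaussian matrix succeeds with $(2+o(1))s\Lambda$ rows. If moreover $\log\log n=o(\log(s/k))$, then every random matrix with independent, identically distributed columns needs $(1-o(1))s(2\Lambda-1)$ rows, whatever the distribution. If also $\Lambda\to\infty$, the Gaussian ensemble is therefore asymptotically optimal among these matrices.

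**Key words.** compressed sensing, expectation threshold, lower bounds, sparse recovery, truncated $l_{1-2}$ minimization.

**AMS subject classifications.** 52A23, 60B20, 90C26, 94A12

## 1. Introduction

We ask how many measurements can be saved by leaving the largest entries of a vector unpenalized. The task is to recover an $s$-sparse vector $\bar x\in\mathbb R^n$ from $y=A\bar x$, where $A\in\mathbb R^{m\times n}$. With a suitable matrix, $l_0$ minimization recovers all such vectors from $2s$ measurements, whereas $l_1$ minimization needs order $s\log(en/s)$ [6, 9]. Ma, Lou, and Huang [11] proposed a family of metrics between these two. With $|x|_{[1]}\ge|x|_{[2]}\ge\cdots$ denoting the sorted magnitudes of $x$, their metric and constrained model are

$$\|x\|_{t,1-2}:=\sum_{i>t}|x|_{[i]}-\Big(\sum_{i>t}|x|_{[i]}^2\Big)^{1/2},\tag{1.1}$$

$$\min_{x\in\mathbb R^n}\|x\|_{t,1-2}\quad\text{subject to}\quad\|Ax-y\|_2\le\tau.\tag{1.2}$$

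Their recovery theorem [11, Theorem 3.6] has two regimes. At the critical value $t=s-1$, it suffices that any $2s$ columns of $A$ be independent, so $2s$ rows are enough. For $t\le s-2$, it asks for a restricted isometry constant of order $2s+t$ below a bound smaller than $\sqrt2-1$. This leads to order $s\log(en/s)$ rows, however close $t$ is to the critical value. Since $s$ is rarely known exactly, the cost of choosing $t$ too small is a basic question about the model.

The isometry condition was sharpened for $t=0$ by Ge, Chen, and Ng [8]. Tran and Webster [14] showed that the null space property of $l_1$ suffices for a class of symmetric concave penalties. Conditions for other truncated penalties appear in [4, 10], and Amir, Basri, and Nadler [1] treat truncated $l_1$ with the level equal to the sparsity. To our knowledge, these works give neither a lower bound on $m$ that depends on $t$ nor an upper bound of order below $s\log(en/s)$ for $t\le s-2$.

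Let $m^*(n,s,t)$ be the least number of rows of a matrix for which (1.2), with $\tau=0$, has every $s$-sparse vector as its unique solution. For $n\ge2s$ and $0\le t\le s-2$, put

$$k:=s-1-t,\qquad q:=\frac sk,\qquad \Lambda:=\frac{\log(en/k)}{\log(es/k)}=1+\frac{\log(n/s)}{\log(eq)}.\tag{1.3}$$

We prove that $m^*\asymp s\Lambda$ throughout this range. Thus truncation saves a factor of order at most $\log(eq)$ over $l_1$. One step below the critical value, the optimal number is already of order $s\log n/\log s$. As $q\to\infty$, our upper and lower bounds differ by a factor of at most $2+o(1)$. If also $\log\log n=o(\log q)$, we raise the lower bound to $(1-o(1))s(2\Lambda-1)$ for all matrices with i.i.d. columns, against the upper bound $(2+o(1))s\Lambda$.

The closest earlier lower bounds are those of Foucart, Pajor, Rauhut, and Ullrich [6] for $l_p$ minimization and of Linial and Novik [9] for neighborly polytopes. We take from them the idea of a volume comparison in a quotient norm. We pack whole sections of the quotient ball instead of indicator vectors, which puts $n/k$ rather than $n/s$ in the leading term. The bound for i.i.d. columns combines this packing with the Kahn–Kalai conjecture, proved by Park and Pham [12]. The upper bound uses a net argument and the block decomposition of [2]; compare the $l_p$ bound of Chartrand and Staneva [3]. Counts of the form $s\log(n/s)/\log(\text{signal-to-noise ratio})$ are familiar in noisy recovery [7, 13]. Here there is no noise, and the $k$ entries that remain penalized play its role.

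Section 2 fixes notation and gives a small example. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2. Notation and toy example

### 2.1. Notation

Throughout, $n\ge2s$ and $0\le t\le s-2$, logarithms are natural, and $k,q,\Lambda$ are as in (1.3). We write $N:=n/s$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $\mathbf e_i$ is the $i$th coordinate vector. We set

$$g(x):=\|x\|_1-\|x\|_2,\qquad \|x\|_{j,1}:=\sum_{i>j}|x|_{[i]},\qquad |y|_A:=\min\{\|w\|_1:Aw=y\}.$$

The last expression is a norm on $\mathrm{im}(A)$, in which every column of $A$ has norm at most $1$. We use the standard volume bound: in a normed space of dimension at most $m$, a ball of radius $R$ contains at most $(1+2R/\rho)^m$ points with mutual distances at least $\rho$.

**Definition 2.1.** A matrix $A$ is *$(s,t)$-exact* if every $s$-sparse $\bar x$ is the unique minimizer of $\|x\|_{t,1-2}$ subject to $Ax=A\bar x$. It is *$(s,t)$-tunable* if every nonzero $s$-sparse $\bar x$ is the unique such minimizer at some level $t'\in\{0,\dots,t\}$, which may depend on $\bar x$.

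Exact matrices are tunable. We prove all lower bounds for tunable matrices and all upper bounds for exact ones.

### 2.2. A toy example

Let $A\in\mathbb R^{4\times5}$ have kernel spanned by $(1,-1,c,c,c)$, where $c>0$. Any four columns are independent, so the critical level $t=1$ recovers all $2$-sparse vectors. Now take $t=0$. The vectors $(1,-1,0,0,0)$ and $(0,0,-c,-c,-c)$ have the same measurements, and their objective values are $2-\sqrt2$ and $(3-\sqrt3)c$. Recovery fails when $c$ is small.

Below the critical level, approximate dependencies among the columns are therefore as harmful as exact ones. They cannot be avoided when there are many columns. Indeed, Lemma 3.2 below shows that the columns of a $(2,0)$-exact matrix are $1/3$-separated in $|\cdot|_A$, whence $n\le7^m$.

## 3. Theory of the number of measurements

Section 3.1 relates recovery to the kernel of $A$. Section 3.2 treats arbitrary matrices, and Section 3.3 treats matrices with i.i.d. columns.

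### 3.1. Preliminary results

**Lemma 3.1.** *The following statements hold.*

(a) *The function $g$ is nondecreasing in each $|x_i|$, and $|g(x)-g(z)|\le\|x-z\|_1$.*

(b) *If $p$ and $w$ have disjoint supports, then $g(p)+g(w)\le g(p+w)\le g(p)+\|w\|_1$. If also $\|w\|_\infty\le\|p\|_\infty$, then $g(p+w)\ge g(p)+\frac12\|w\|_1$. In particular, $g(x)\ge\frac12\|x\|_{1,1}$.*

(c) *$\|x\|_{t,1-2}=\min_{|T|=t}g(x_{T^c})$.*

The next lemma is the source of all our lower bounds.

**Lemma 3.2.** *Let $A$ be $(s,t)$-tunable.*

(a) *Any $2s$ columns of $A$ are linearly independent.*

(b) *If $0\le d\le t+1$ and $v$ is $(s+d)$-sparse, then*

$$|Av|_A\ge\frac13\sum_{i=d+1}^{d+k}|v|_{[i]}.\tag{3.1}$$

In the other direction, a vector that competes with $\bar x$ must differ from it by a nearly sparse vector.

**Lemma 3.3.** *Let $\bar x$ be $s$-sparse, let $\|x\|_{t,1-2}\le\|\bar x\|_{t,1-2}$, and put $h=x-\bar x$. For some $d\in\{0,\dots,t\}$,*

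$$\|h\|_{s+d+1,1}\le\frac{4k}{\sqrt{k+d}}\|h\|_2.\tag{3.2}$$

These lemmas are proved in Appendix A.

### 3.2. Arbitrary sensing matrices

**Theorem 3.4.** *Let $A\in\mathbb R^{m\times n}$ be $(s,t)$-tunable.*

(a) *We have $m\ge2s$ and $m\ge s\Lambda/25$.*

(b) *For every $\eta$ with $2/q\le\eta\le1/2$,*

$$m\ge(1-2\eta)\,s\,\frac{\log(n/k)}{\log(49q/\eta)}.$$

**Theorem 3.5.** *The following statements hold.*

(a) *There is an absolute constant $C$ such that $m^*(n,s,t)\le Cs\Lambda$.*

(b) *For each $\varepsilon\in(0,1)$ there is $q_0$ with the following property. Let $q\ge q_0$ and $m\ge(2+\varepsilon)s\Lambda$, and let $A$ have i.i.d. Gaussian entries of mean $0$ and variance $1/m$. With probability at least $1-4e^{-m}$,*

$$\|x-\bar x\|_2\le q\,\|A(x-\bar x)\|_2$$

*for all $s$-sparse $\bar x$ and all $x$ with $\|x\|_{t,1-2}\le\|\bar x\|_{t,1-2}$. On this event $A$ is $(s,t)$-exact, and if $\|A\bar x-y\|_2\le\tau$, every solution of (1.2) lies within Euclidean distance $2q\tau$ of $\bar x$.*

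The proofs are in Appendices B and C. Taking $\eta=1/\log q$ in Theorem 3.4(b) gives the second assertion below.

**Corollary 3.6.** *We have $s\Lambda/25\le m^*(n,s,t)\le Cs\Lambda$. As $q\to\infty$, uniformly in the other parameters,*

$$(1-o(1))\,s\max\{2,\Lambda\}\le m^*(n,s,t)\le(2+o(1))\,s\Lambda.$$

*Remark 3.1.* Corollary 3.6 describes the whole passage from $l_1$-like to $l_0$-like behavior.

- If $k\ge cs$ for a fixed $c>0$, then $m^*$ has order $s\log(en/s)$. No recovery condition can then improve the order obtained from [11, Theorem 3.6(b)].
- If $t=s-2$, then $m^*\asymp s\log n/\log s$.
- We have $m^*=O(s)$ if and only if $\log(n/s)=O(\log(eq))$.
- If $\log(n/s)=o(\log q)$, then $m^*=(2+o(1))s$.

*Remark 3.2.* The adaptive rule [11, (4.10)] selects the largest $t$ for which the $t$ leading magnitudes carry at most a fraction $\theta<1$ of the $l_1$ norm. At a nonzero $s$-sparse vector it returns $t\le\theta s$. Suppose that $(1-\theta)s\ge2$ and that every such vector is the unique solution at the level the rule assigns to it. Then $A$ is $(s,\lfloor\theta s\rfloor)$-tunable with $q\le2/(1-\theta)$, so

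$$m\ge\frac{s\log(n/s)}{25\log(2e/(1-\theta))}.$$

This concerns the rule evaluated at the signal. The algorithm of [11] evaluates it at iterates, which may be denser.

### 3.3. Sensing matrices with independent columns

The next theorem shows that changing the distribution of the columns cannot remove the factor $2$ when $\Lambda$ is large. It assumes nothing about moments, symmetry, or independence within a column.

**Theorem 3.7.** *Fix $\varepsilon>0$. Let $(n,s,t,m)$ run through a sequence with*

$$q\to\infty,\qquad\log\log n=o(\log q),\qquad m\le(1-\varepsilon)\,s\,(2\Lambda-1).$$

*Let the columns of $A\in\mathbb R^{m\times n}$ be i.i.d. with an arbitrary distribution, which may vary along the sequence. Then the probability that $A$ is $(s,t)$-tunable tends to $0$.*

The proof is in Appendix D. Its idea is that a distribution which succeeds with $n$ columns yields a pool of almost $n^2/s$ columns, in which at least half of the supports can still be packed.

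*Remark 3.3.* Suppose that $q\to\infty$, $\log\log n=o(\log q)$, and $\Lambda\to\infty$. Theorems 3.5(b) and 3.7 then identify $2s\Lambda$ as the sharp threshold for the best i.i.d. column ensemble, and the Gaussian ensemble attains it.

For an example with bounded $\Lambda$, let $t=s-2$ and $n=\lceil s^\gamma\rceil$, with $\gamma>1$ fixed and $s\to\infty$. Up to factors $1+o(1)$, every matrix needs $\max\{2,\gamma\}s$ rows, every i.i.d. column ensemble needs $(2\gamma-1)s$ rows, and $2\gamma s$ Gaussian rows suffice.

## 4. Conclusions

Uniform recovery by the truncated $l_{1-2}$ model at a level $t\le s-2$ requires order $s\log(en/k)/\log(es/k)$ measurements, and this order is attained. Our results concern global minimizers of the vector model. They do not assert that a local method finds those minimizers, and we have not treated rank minimization.

For arbitrary matrices we leave a gap of a factor at most $2+o(1)$ as $q\to\infty$. It resembles the gap between the Hamming and Gilbert–Varshamov bounds in coding theory. In the regime of the first paragraph of Remark 3.3, any construction that improves the constant $2$ must give up i.i.d. columns.

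## Appendix A. Proofs of Lemmas 3.1, 3.2, and 3.3

*Proof of Lemma 3.1.* Raising one magnitude by $c$ raises the $l_1$ norm by $c$ and the $l_2$ norm by an amount in $[0,c]$. This gives (a). Statement (c) follows from monotonicity and permutation invariance; see also [11, Lemma 3.1].

The first two inequalities of (b) follow from the triangle inequality and from (a). If $p\ne0$ and $\|w\|_\infty\le\|p\|_\infty$, then

$$\|p+w\|_2\le\|p\|_2+\frac{\|w\|_2^2}{2\|p\|_2}\le\|p\|_2+\frac12\|w\|_1,$$

which gives the third. The case $p=0$ is trivial. For the last assertion, let $p$ consist of one largest entry of $x$. ∎

*Proof of Lemma 3.2.* For (a), suppose that $h\in\ker(A)$ is nonzero and $2s$-sparse. Let $\bar x$ keep the $s$ largest entries of $h$, and put $z=\bar x-h$. Then $z\ne\bar x$, $Az=A\bar x$, and $|z|_{[i]}\le|\bar x|_{[i]}$ for all $i$. By Lemma 3.1(a), $\bar x$ is not the unique minimizer at any level.

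For (b), suppose that (3.1) fails. Choose $w$ with $Aw=Av$ and $\|w\|_1=|Av|_A$, and put $h=v-w\in\ker(A)$. Sorting magnitudes does not increase $l_1$ distances, and $v$ is $(s+d)$-sparse. Hence

$$\sum_{i=d+1}^{d+k}|h|_{[i]}\ge\sum_{i=d+1}^{d+k}|v|_{[i]}-\|w\|_1>2\|w\|_1\ge2\|h\|_{s+d,1}.\tag{A.1}$$

After permuting columns and changing their signs, we may assume that $h_1\ge h_2\ge\dots\ge0$. Let $J=\{d+k+1,\dots,s\}$, so that $|J|=t+1-d$. Define a nonzero $s$-sparse vector by

$$\bar x_i=h_i\quad(i\le d+k),\qquad\bar x_i=2h_1\quad(i\in J),\qquad\bar x_i=0\quad(i>s),$$

and put $z=\bar x-h$.

The sorted magnitudes of $\bar x$ are $|J|$ copies of $2h_1$, followed by $h_1,\dots,h_{d+k}$ and zeros. Those of $z$ are $|J|$ numbers in $[h_1,2h_1]$, followed by $h_{s+1},h_{s+2},\dots$ and zeros. Thus $|z|_{[i]}\le|\bar x|_{[i]}$ for $i\le t+1$, and (A.1) gives $\|z\|_{t+1,1}<\frac12\|\bar x\|_{t+1,1}$.

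Fix any $t'\le t$, and let $p$ consist of the entries of $\bar x$ of ranks $t'+1,\dots,t+1$. By Lemma 3.1(a) and (b),

$$\|z\|_{t',1-2}\le g(p)+\|z\|_{t+1,1}<g(p)+\tfrac12\|\bar x\|_{t+1,1}\le\|\bar x\|_{t',1-2}.$$

Since $Az=A\bar x$, the single signal $\bar x$ fails at every level $t'\le t$. This is a contradiction. ∎

*Proof of Lemma 3.3.* Let $S\supseteq\mathrm{supp}(\bar x)$ have $s$ elements, and let $T$ index $t$ largest entries of $x$. Put $d=|T\setminus S|$ and $U=(S\cup T)^c$. Then $|S\setminus T|=k+1+d$. Let $I$ consist of $k+1$ indices of $S\setminus T$ on which $|h_i|$ is smallest.

Since $|S\setminus I|=t$ and $x_U=h_U$, Lemma 3.1 gives

$$g(\bar x_I)\ge\|\bar x\|_{t,1-2}\ge g(x_{T^c})\ge g(x_I)+g(h_U).$$

Consequently,

$$g(h_U)\le\|h_I\|_1\le\frac{k+1}{k+1+d}\|h_{S\setminus T}\|_1\le\frac{2k}{\sqrt{k+d}}\|h\|_2.$$

Finally, $|S\cup T|=s+d$, so $\|h\|_{s+d+1,1}\le\|h_U\|_{1,1}\le2g(h_U)$. ∎

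## Appendix B. Proof of Theorem 3.4

We begin with the usual greedy construction of a code.

**Lemma B.1.** *Let $u\le s\le\nu$ and $0<D\le s$. Every family $\mathcal F$ of $u$-subsets of a $\nu$-element set has a subfamily $\mathcal S$ such that $|S\setminus S'|>D$ for distinct members and*

$$|\mathcal S|\ge e^{-2s}(\nu/s)^{-D}|\mathcal F|.$$

*Proof.* For fixed $S$, the number of $u$-subsets $S'$ with $|S'\setminus S|\le D$ is at most

$$2^u\sum_{j\le D}\binom\nu j\le2^s(e\nu/D)^D\le e^{2s}(\nu/s)^D,$$

because $(es/D)^D\le e^s$. Select members greedily. ∎

The next lemma is stated so that it also applies in Appendix D.

**Lemma B.2.** *Let $u=t+1$, $2/q\le\eta\le1/2$, $R\ge u$, and $\nu\ge s$. Let $b_1,\dots,b_\nu$ lie in a normed space of dimension at most $m$, and let $\mathcal F$ be a nonempty family of $u$-subsets of $\{1,\dots,\nu\}$. Assume the following.*

(i) *For $S\in\mathcal F$, the vectors $b_i$, $i\in S$, are linearly independent.*

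(ii) *For $S,S'\in\mathcal F$ with $d=|S\setminus S'|$, every $v$ supported on $S\cup S'$ satisfies $\|\sum_iv_ib_i\|\ge\frac k3|v|_{[d+k]}$.*

(iii) *Either $\|b_i\|\le R/u$ for all $i$, or the norm is Euclidean and $\|b_i\|\le R/\sqrt u$ for all $i$.*

*Then*

$$m\log\frac{49R}{\eta k}\ge\log|\mathcal F|-\eta s\log\frac\nu s+u\log q.\tag{B.1}$$

*Proof.* The assumption on $\eta$ gives $k\le\eta s/2$, $s\ge4$, and $u\ge3s/4$. Put $\zeta=\eta/8$ and $\rho=k\zeta/3$. By (i), for $S\in\mathcal F$ the set

$$C_S=\Big\{x\in\mathbb R^S:\Big\|\sum_ix_ib_i\Big\|\le R\Big\}$$

is a symmetric convex body. We first show that a uniformly distributed point $x\in C_S$ satisfies

$$\mathbb P(|x_i|\le\zeta)\le\zeta\qquad(i\in S).\tag{B.2}$$

In the first case of (iii), $C_S$ contains $\pm u\mathbf e_i$. Let $V$ be the $(u-1)$-dimensional volume of its section $\{x_i=0\}$. The two cones over this section with apexes $\pm u\mathbf e_i$ have total volume $2V$. By Brunn's theorem and symmetry, no parallel section is larger than the central one. The slab $\{|x_i|\le\zeta\}$ therefore meets $C_S$ in volume at most $2\zeta V$, which proves (B.2).

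In the second case, $C_S$ is an ellipsoid containing $\sqrt u\,\mathbf e_i$. So $x_i$ is distributed as a multiple, by a factor at least $\sqrt u$, of one coordinate of a uniform point in the Euclidean unit ball. That coordinate has density at most

$$\frac{\Gamma(u/2+1)}{\sqrt\pi\,\Gamma((u+1)/2)}\le\sqrt{\frac{u+1}{2\pi}}\le\frac{\sqrt u}2,$$

and (B.2) follows again.

Let $W_S$ be the set of points of $C_S$ having at most $\eta s/4$ coordinates in $S$ of magnitude at most $\zeta$. By (B.2) and Markov's inequality, $W_S$ has at least half the volume of $C_S$. Choose a maximal subset $P_S\subset W_S$ whose points have mutual distances at least $\rho$ in the norm $\|\sum_ix_ib_i\|$. The translates of $(\rho/R)C_S$ centered at $P_S$ cover $W_S$. Since $R/\rho\ge24u/(\eta k)\ge36q$,

$$|P_S|\ge\tfrac12(R/\rho)^u\ge\tfrac12(36q)^u.$$

Take $\mathcal S\subseteq\mathcal F$ from Lemma B.1 with $D=\eta s$. Let $x\in P_S$ and $x'\in P_{S'}$ for distinct $S,S'\in\mathcal S$, and put $d=|S\setminus S'|>\eta s$. On the symmetric difference of $S$ and $S'$, the vector $x-x'$ has at least $2d-\eta s/2\ge d+k$ entries of magnitude greater than $\zeta$. By (ii), the images $\sum_ix_ib_i$ and $\sum_ix_i'b_i$ are at distance at least $\rho$.

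Thus the images of all the points of all the sets $P_S$, $S\in\mathcal S$, are $\rho$-separated in a ball of radius $R$. The volume bound gives

$$\tfrac12(36q)^u\,e^{-2s}(\nu/s)^{-\eta s}|\mathcal F|\le(1+2R/\rho)^m\le\Big(\frac{49R}{\eta k}\Big)^m.$$

Since $u\log36\ge2s+\log2$, this proves (B.1). ∎

*Proof of Theorem 3.4.* Lemma 3.2(a) gives $m\ge2s$. Apply Lemma B.1 with $D=s/6$ to all subsets of size $\lfloor s/2\rfloor\ge s/3$. We obtain at least $e^{-2s}N^{s/6}$ subsets.

The difference $v$ of the indicator vectors of two of these subsets is $s$-sparse and has $\|v\|_1\ge s/3$. By (3.1) with $d=0$,

$$|Av|_A\ge\frac k{3s}\|v\|_1\ge\frac k9.$$

The images of the indicator vectors lie in a ball of radius $s/2$. Hence

$$e^{-2s}N^{s/6}\le(1+9q)^m\le(eq)^{3m}.$$

Taking logarithms gives $s\Lambda\le18m+13s\le25m$, which proves (a).

For (b), apply Lemma B.2 to the columns of $A$ with the norm $|\cdot|_A$, with $R=u$, and with $\mathcal F$ the family of all $u$-subsets. Conditions (i) and (ii) follow from Lemma 3.2, since $|S\cup S'|=u+d\le s+d$ and $d\le t+1$. As $|\mathcal F|\ge N^u$ and $u\ge(1-\eta/2)s$, we get

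$$m\log(49q/\eta)\ge(u-\eta s)\log N+u\log q\ge(1-2\eta)s\log(n/k).\qquad∎$$

## Appendix C. Proof of Theorem 3.5

**Lemma C.1.** *For each $\varepsilon\in(0,1)$ there is $Q_0\ge e$ with the following property. Let $Q\ge Q_0$, let $u$ be an integer with $4/\varepsilon\le u\le n$, and let*

$$m\ge(1+\varepsilon)\,u\,\frac{\log(nQ/u)}{\log Q}.\tag{C.1}$$

*Let $A$ be Gaussian as in Theorem 3.5(b). With probability at least $1-2e^{-m}$, every $h$ with $\|h\|_{u,1}\le\sqrt u\,\|h\|_2/Q$ satisfies $\|Ah\|_2\ge\|h\|_2/Q$.*

*Proof.* Put $\ell=\lceil\varepsilon u/4\rceil$, $j=\min\{n,u+\ell\}$, and $\kappa=(1+\varepsilon/2)/(1+\varepsilon)<1$. Then $j\le(1+\varepsilon/2)u\le m$, and (C.1) gives

$$\binom nj\le(en/u)^j\le(nQ/u)^j\le Q^{\kappa m}.$$

A fixed $m\times j$ submatrix has operator norm greater than $1+\sqrt{j/m}+r$ with probability at most $e^{-mr^2/2}$ [5, Theorem II.13]. Take $r^2=2\log Q+2$. With probability at least $1-e^{-m}$, all these submatrices have norm at most $M:=4\sqrt{\log Q}$.

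Put $\alpha=(\log Q)/Q$. For large $Q$, the unit sphere of each $j$-dimensional coordinate subspace has an $(\alpha/M)$-net of at most $(3M/\alpha)^j\le(Q/e)^j$ points. For a fixed unit vector $p$, the chi-square bound $\mathbb P(\chi^2_m\le cm)\le(ec)^{m/2}$ gives $\mathbb P(\|Ap\|_2\le2\alpha)\le(4\alpha)^m$. The probability that this happens at some net point is at most

$$(nQ/u)^j(4\alpha)^m\le(4Q^{\kappa-1}\log Q)^m\le e^{-m}$$

for large $Q$. Outside the two exceptional events, all $j$-sparse $v$ satisfy

$$\alpha\|v\|_2\le\|Av\|_2\le M\|v\|_2.$$

Given $h$ as in the statement, let $v$ keep its $j$ largest entries. Split the remaining entries, in decreasing order of magnitude, into blocks $h^{(1)},h^{(2)},\dots$ of size $\ell$, the last possibly shorter. Each entry of a block is at most the mean magnitude of the $\ell$ entries that precede the block. Therefore

$$\sum_i\|h^{(i)}\|_2\le\frac{\|h\|_{u,1}}{\sqrt\ell}\le\beta\|h\|_2,\qquad\beta:=\frac2{\sqrt\varepsilon\,Q}.$$

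It follows that

$$\|Ah\|_2\ge\big(\alpha(1-\beta)-M\beta\big)\|h\|_2=\frac{(1-\beta)\log Q-8\sqrt{(\log Q)/\varepsilon}}{Q}\,\|h\|_2.$$

The numerator is at least $1$ for large $Q$. ∎

*Proof of Theorem 3.5.* We prove (b) first. Put $\varepsilon_1=\varepsilon/20$ and

$$(u_1,Q_1)=\big(2s,\ \sqrt{\varepsilon_1}\,q/4\big),\qquad(u_2,Q_2)=\big(s+\lceil\varepsilon_1s\rceil,\ \sqrt q/4\big).$$

Let $h=x-\bar x$, and take $d$ from Lemma 3.3. If $d\ge\varepsilon_1s$, then (3.2) and $s+d+1\le2s$ give

$$\|h\|_{u_1,1}\le\frac{4k}{\sqrt{\varepsilon_1s}}\|h\|_2\le\frac{\sqrt{u_1}}{Q_1}\|h\|_2.$$

If $d<\varepsilon_1s$, then $s+d+1\le u_2$, and

$$\|h\|_{u_2,1}\le4\sqrt k\,\|h\|_2\le\frac{\sqrt{u_2}}{Q_2}\|h\|_2.$$

For large $q$, and hence large $s$, we have $4/\varepsilon_1\le u_i\le n$, $nQ_i/u_i\le n/k$, $u_2\le(1+2\varepsilon_1)s$, and

$$\log Q_1\ge\frac{\log(eq)}{1+\varepsilon_1},\qquad\log Q_2\ge\frac{\log(eq)}{2(1+\varepsilon_1)}.$$

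For both pairs, the right side of (C.1) with parameter $\varepsilon_1$ is therefore at most

$$2(1+\varepsilon_1)^2(1+2\varepsilon_1)s\Lambda\le(2+\varepsilon)s\Lambda.$$

Two applications of Lemma C.1 give $\|h\|_2\le q\|Ah\|_2$, because $Q_1,Q_2\le q$. The remaining assertions of (b) follow since $\bar x$ is feasible and $\|Ah\|_2\le2\tau$.

For (a), part (b) with $\varepsilon=1/2$ covers all $q$ above an absolute constant $q_0$. Suppose that $q<q_0$. Take $Q=Q_0$ from Lemma C.1 with $\varepsilon=1/2$, and put $u=\lceil16Q^2\rceil s$. If $u>n$, the identity matrix has $O(s)$ rows and is exact. Otherwise, (3.2) gives

$$\|h\|_{u,1}\le4\sqrt s\,\|h\|_2\le\sqrt u\,\|h\|_2/Q.$$

Lemma C.1 then supplies an exact matrix with $\lceil\frac32u\log(eN)\rceil$ rows. This number is $O(s\Lambda)$, because $\log(eN)\le\Lambda\log(eq_0)$. ∎

## Appendix D. Proof of Theorem 3.7

A family $\mathcal H$ of subsets of a finite set $X$ is called *$p$-small* if there is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$ and $\sum_{G\in\mathcal G}p^{|G|}\le1/2$.

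**Theorem D.1** (Park and Pham [12, Theorem 1.1]). *There is an absolute constant $K$ with the following property. Suppose that $\mathcal H$ is not $p$-small, that its members have at most $\ell$ elements, where $\ell\ge2$, and that $Kp\log\ell\le1$. Include each element of $X$ independently with probability $Kp\log\ell$. With probability at least $1/2$, the resulting set contains a member of $\mathcal H$.*

*Proof of Theorem 3.7.* By Lemma 3.2(a), we may restrict attention to the terms of the sequence with $m\ge2s$. Then $\Lambda\ge3/2$, so $\log N\ge\frac12\log q$. Put $L=\log n$. For all sufficiently late terms,

$$\log L=o(\log q),\qquad\log L=o(\log N),\qquad m\le2s(1+\log N)\le2sL,\qquad m=o(n).$$

Write $u=t+1$, and let $\mu$ be the distribution of a column. We will use that a matrix which is not tunable remains so when columns are added: pad the failing signal and its competitors with zeros.

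*Step 1: a Euclidean norm.* Let $B$ have $n_1=\lfloor n/2\rfloor\ge2s$ independent columns with law $\mu$. Define

$$\|y\|_B=\sqrt{n_1}\,\min\{\|w\|_2:Bw=y\},$$

with value $\infty$ outside $\mathrm{im}(B)$. This is a Euclidean norm on $\mathrm{im}(B)$. By the Cauchy–Schwarz inequality, $|y|_{A'}\le\|y\|_B$ for every matrix $A'$ that contains the columns of $B$.

Let $b$ be a further independent column, and put $\xi=\|b\|_B^2/n_1$. The last diagonal entry of the orthogonal projection onto $\ker[B\ b]$ is $1/(1+\xi)$. The last diagonal entry of the projection onto the row space is therefore $\xi/(1+\xi)$, read as $1$ if $\xi=\infty$.

The diagonal entries of the latter projection are exchangeable and sum to at most $m$. Thus $\mathbb E[\xi/(1+\xi)]\le m/n_1$, and Markov's inequality gives

$$\mathbb P(\|b\|_B^2>Lm)\le\frac1L+\frac m{n_1}=o(1).$$

Now draw a pool $b_1,\dots,b_{n'}$ of further independent columns, where

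$$n'=\Big\lfloor\frac{n^2}{sL^6}\Big\rfloor.$$

Let $X=\{i:\|b_i\|_B^2\le Lm\}$ and $\nu=|X|$. By Markov's inequality again, $\nu\ge n'/2$ with probability $1-o(1)$. In that case

$$\log(\nu/s)=(2+o(1))\log N.\tag{D.1}$$

Fix any realization of $B$ and the pool with $\nu\ge n'/2$. The estimates in Step 2 are uniform over these realizations.

*Step 2: the obstructions are not small.* Let $\mathcal H$ consist of the sets $H\subseteq X$ with $|H|\le2s$ for which $[B,\ (b_i)_{i\in H}]$ is not $(s,t)$-tunable. Put $p=4\sqrt{s/n'}$. We claim that, for all sufficiently late terms, $\mathcal H$ is not $p$-small.

Suppose that a family $\mathcal G$ witnesses the contrary, and let $S$ be a uniformly random $u$-subset of $X$. It contains a given $j$-set with probability at most $(u/\nu)^j$. Hence, for $G\in\mathcal G$,

$$\mathbb P\big(|S\cap G|\ge|G|/2\big)\le2^{|G|}(u/\nu)^{|G|/2}\le p^{|G|}.$$

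Let $\mathcal F$ be the family of $u$-subsets of $X$ that contain fewer than half the elements of every $G\in\mathcal G$. Summing over $\mathcal G$ gives

$$|\mathcal F|\ge\frac12\binom\nu u\ge\frac12(\nu/s)^u.$$

If $S,S'\in\mathcal F$, then $S\cup S'$ contains no member of $\mathcal G$, so $S\cup S'\notin\mathcal H$. The matrix $[B,\ (b_i)_{i\in S\cup S'}]$ is therefore tunable. Applying Lemma 3.2 to it verifies conditions (i) and (ii) of Lemma B.2 for the vectors $(b_i)_{i\in X}$ and the norm $\|\cdot\|_B$. The Euclidean case of (iii) holds with

$$R=\sqrt{uLm},\qquad u\le R\le\sqrt2\,sL.$$

Take $\eta=1/\log q$. Then $\log(49R/(\eta k))\le(1+o(1))\log q$ and $u=(1-o(1))s$. Now (B.1) and (D.1) yield

$$(1+o(1))\,m\log q\ge(1-o(1))\,s\,(2\log N+\log q).$$

Thus $m\ge(1-o(1))s(2\Lambda-1)$. This contradicts the hypothesis and proves the claim.

*Step 3: sampling from the pool.* Independently of all columns, form $W\subseteq\{1,\dots,n'\}$ by including each index independently with probability

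$$p'=\lceil L\rceil Kp\log(2s)=O(L^5/N)=o(1).$$

The set $W\cap X$ stochastically dominates the union of $\lceil L\rceil$ independent subsets of $X$, each sampled with probability $Kp\log(2s)$. By Step 2 and Theorem D.1, it contains a member of $\mathcal H$ with conditional probability at least $1-2^{-\lceil L\rceil}$. Moreover, $\mathbb E|W|=n'p'=O(n/L)$, so $|W|\le n-n_1$ with probability $1-o(1)$.

If $|W|\le n-n_1$, append to $B$ the columns indexed by $W$, and add fresh independent columns until there are $n$. Otherwise append only fresh columns. Since $W$ is independent of the columns, the resulting matrix has $n$ i.i.d. columns with law $\mu$.

With probability $1-o(1)$, this matrix contains $B$ together with the columns of a member of $\mathcal H$. It is then not $(s,t)$-tunable. ∎
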